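# THE COST OF ASYMMETRY IN TAIL BOUNDS FOR QUADRATIC FORMS IN INDEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

> Let $S$ be a centered quadratic form in finitely many independent random variables with zero means and finite variances. Form $S^\circ$ by giving the variables random signs and letting each negative diagonal coefficient act on an independent copy of its variable. We prove that $Ee^{\theta S}\le Ee^{\varphi\theta S^\circ}$ for $\theta\ge0$, where $\varphi=(1+\sqrt5)/2$. An example shows that the golden ratio cannot be lowered, even for positive definite matrices and identically distributed two-valued variables. We also find the supremum of the constants allowed in the linear term of Wright's tail bound, with and without symmetry. Whenever his tail hypothesis is not vacuous, this supremum is strictly smaller without symmetry.

*AMS 2020 subject classifications.* Primary 60E15; Secondary 60F10.

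*Key words and phrases.* Quadratic forms, symmetrization, Hanson–Wright inequality, best constants.

Let $X_1,\dots,X_n$ be independent random variables with zero means and finite variances, let $(a_{ij})$ be a nonzero real symmetric matrix, and put
$$S=\sum_{i,j}a_{ij}\bigl(X_iX_j-E(X_iX_j)\bigr),\qquad \Lambda^2=\sum_{i,j}a_{ij}^2 .$$
Write $\|A\|$ for the operator norm of $A=(|a_{ij}|)$. Under the hypothesis
$$P[|X_i|\ge x]\le M\int_x^\infty e^{-\gamma t^2}\,dt\qquad(x\ge0), \tag{1}$$
Wright [7] proved that
$$P[S\ge\varepsilon]\le\exp\{-\min(C_1\varepsilon/\|A\|,\ C_2\varepsilon^2/\Lambda^2)\}\qquad(\varepsilon>0), \tag{2}$$
with positive constants determined by $M$ and $\gamma$. Hanson and Wright [3] had treated symmetric variables. Wright reduced the problem to that case by comparing moment generating functions, in a way that replaces $\gamma$ by $\gamma/4$ and then doubles the exponent.

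This note asks how much such a reduction has to lose. Let $r_1,\dots,r_n$ be independent fair signs, independent of the $X_i$. Put $Y_i=r_iX_i$, and let $(Y_i')$ be an independent copy of $(Y_i)$. These variables are symmetric and inherit (1) with the same $M$ and $\gamma$. Define
$$S^*=\sum_{i,j}a_{ij}\bigl(Y_iY_j-E(Y_iY_j)\bigr),$$
$$S^\circ=\sum_{i\ne j}a_{ij}Y_iY_j+\sum_{a_{ii}\ge0}a_{ii}(Y_i^2-EY_i^2)+\sum_{a_{ii}<0}a_{ii}(Y_i'^2-EY_i^2).$$
Thus $S^\circ$ is a quadratic form in independent symmetric variables. Its value of $\Lambda$ is that of $S$, and its value of $\|A\|$ is no larger. If the diagonal is nonnegative, then $S^\circ=S^*$.

Theorems 1 and 2 show that the best constant in comparing the moment generating functions of $S$ and $S^\circ$ is
$$\varphi=\frac{1+\sqrt5}{2}.$$
Theorem 3 shows that some loss is present in (2) itself, whatever the method of proof.

The closest earlier comparison known to us is the classical randomization inequality (see de la Peña and Giné [2], Chapter 3). For a zero diagonal it gives $EF(S)\le EF(4S^*)$ for convex $F$. Rudelson and Vershynin [5] removed the absolute values from $\|A\|$ in (2), with unspecified constants. Skórski [6] recently obtained optimal constants in a Bernstein form of the bound, assuming $EX_i^2=1$ and $Ee^{tX_i}\le e^{t^2/2}$. Those assumptions force $EX_i^3=0$, so they exclude the skewed variables that cause the losses found here.

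**THEOREM 1.** *For independent $X_1,\dots,X_n$ with zero means and finite variances, every real symmetric matrix, and every $\theta\ge0$,*
$$Ee^{\theta S}\le Ee^{\varphi\theta S^\circ}. \tag{3}$$

No tail hypothesis is needed, and the expectations may be infinite. To relate (3) to (2), suppose that $Ee^{\theta S}\le\exp(c\theta^2\Lambda^2)$ for $0\le\theta\le\tau/\|A\|$ holds for all forms in symmetric variables satisfying (1). This gives (2) for such variables with $C_1=\tau/2$ and $C_2=1/(4c)$. Theorem 1 then gives (2) without symmetry, with constants $C_1/\varphi$ and $C_2/\varphi^2$.

**PROOF.** Put $f(t)=e^t-1-t$, and define
$$w(x)=e^x-x/3\quad(x\ge-\log3),\qquad w(x)=w(-\log 3)\quad(x<-\log3).$$
The function $e^x-x/3$ has its minimum at $-\log 3$, and $e^x-e^{2x/3}\ge xe^{2x/3}/3\ge x/3$. Hence $w$ is nondecreasing and
$$e^{2x/3}\le w(x)\le e^x-x/3 . \tag{4}$$
The main step is to show that, for all real $g$ and $h$,
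$$f(g+h)\le f(\varphi g)+w(\varphi g)\bigl(\cosh(\sqrt\varphi\,h)-1\bigr). \tag{5}$$
The two sides agree to third order at the origin along the line $h=\varphi g$, which dictates the coefficient $1/3$ in $w$. We write $t=g+h$ and $z=\varphi g-h$, use $\varphi^2=\varphi+1$ freely, and distinguish five cases.

(i) *Suppose $g,h\ge0$.* With $u=\varphi g$ and $y=\sqrt\varphi\,h$, the right side of (5) is
$$e^u\cosh y-1-u-\tfrac13u(\cosh y-1)=\sum_{k\ge2}p_k/k!,$$
where $p_k$ is a homogeneous polynomial of degree $k$ in $u,y$ with nonnegative coefficients. We have $p_3=u^3+2uy^2$, while for even $k$
$$p_k=\tfrac12\bigl[(u+y)^k+(u-y)^k\bigr]\ge\tfrac12\varphi^{k/2}t^k .$$
Put $e_k=t^k/k!$. Since $e_k^2=\frac{k+1}{k}e_{k-1}e_{k+1}$, the arithmetic-geometric mean inequality gives
$$e_5\le\tfrac13e_4+\tfrac9{10}e_6,\qquad e_k\le\tfrac17e_{k-1}+2e_{k+1}\quad(k=7,9,\dots).$$
Apply these bounds to the odd terms of $f(t)=\sum_{k\ge2}e_k$. The coefficient of $e_6$ becomes $1+\frac9{10}+\frac17<\varphi^3/2$, and that of each later even term becomes $3+\frac17<\varphi^4/2$. So the right side of (5) minus the left side is at least
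$$\Delta=\frac{p_2-t^2}{2}+\frac{p_3-t^3}{6}+\frac{p_4-\frac43t^4}{24}.$$
Direct multiplication shows that
$$p_2-t^2=z^2/\varphi,\qquad p_3-t^3=zQ,\qquad\text{where } Q=2g^2-gh/\varphi+h^2 .$$
Since $z^2/(2\varphi)+zQ/6\ge-\varphi Q^2/72$, we obtain
$$\begin{aligned}
72\Delta&\ge3p_4-4t^4-\varphi Q^2\\
&=(5\varphi+2)g^4-12g^3h+(31\varphi-5)g^2h^2-14gh^3+(2\varphi-1)h^4\\
&\ge g^2(10g^2-12gh+4h^2)+h^2(41g^2-14gh+2h^2).
\end{aligned}$$
Both quadratics have negative discriminant, so $\Delta\ge0$.

(ii) *Suppose $g\ge0>h$.* Then $f(g+h)\le f(|g+h|)\le f(g+|h|)$, and (i) applies.

(iii) *Suppose $g<0<t$.* Apply (i) to the pair $(0,t)$. Since $e^{-s}(\cosh s-1)=(1-e^{-s})^2/2$ increases for $s\ge0$,
$$f(t)\le\cosh(\sqrt\varphi\,t)-1\le e^{\sqrt\varphi\,g}\bigl(\cosh(\sqrt\varphi\,h)-1\bigr).$$
As $\sqrt\varphi>2\varphi/3$, (4) gives $e^{\sqrt\varphi\,g}\le w(\varphi g)$.

(iv) *Suppose $g<0$ and $\varphi g\le t\le0$.* Then $f(t)\le f(\varphi g)$.

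(v) *Suppose $t<\varphi g<0$.* Put $x=-\varphi g>0$ and $\delta=\varphi g-t>0$. Then $z=\delta-x/\varphi$ and
$$\cosh(\sqrt\varphi\,h)-1\ge\frac{\varphi h^2}{2}=\delta x+\frac{\delta^2}{2}+\frac{z^2}{2\varphi}.$$
Writing out $f(-x-\delta)-f(-x)$, we see that it suffices to prove
$$\delta(1-e^{-x})+e^{-x}f(-\delta)\le w(-x)\Bigl(\delta x+\frac{\delta^2}{2}+\frac{z^2}{2\varphi}\Bigr). \tag{6}$$
If $x\ge\log3$, then $w(-x)>2/3$, $1-e^{-x}\le2x/3$ and $e^{-x}f(-\delta)\le\delta^2/6$, so (6) holds.

Now let $x<\log3$. Multiply (6) by $6e^x/\delta$ and discard the nonnegative term $xe^xz^2/(\varphi\delta)$ on the right. It is then enough to show that
$$B=\bigl[2x^2e^x-6f(x)\bigr]+\delta xe^x+\frac6\delta\Bigl[\frac{\delta^2}{2}-f(-\delta)\Bigr]+\frac{3z^2}{\varphi\delta}\ge0 .$$
The last three terms are nonnegative, and the first equals
$$\sum_{k\ge2}\bigl(2k(k-1)-6\bigr)\frac{x^k}{k!}\ge-x^2+x^3 .$$
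If $\delta\ge x$, the second term is at least $x^2$ and we are done. If $\delta<x$, use $e^x\ge1+x$, Taylor's bound $f(-\delta)\le\delta^2/2-\delta^3/6+\delta^4/24$, and $\delta x^2\ge\delta^3/4$. These give
$$B\ge\delta^2+\delta x-x^2+x^3+\frac{3z^2}{\varphi\delta}
=z(\delta+\varphi x)+x^3+\frac{3z^2}{\varphi\delta}.$$
This is nonnegative when $z\ge0$. When $z<0$ we have $\varphi\delta<x$ and $\delta+\varphi x<3x$, so
$$B\ge-3|z|x+x^3+3z^2/x\ge(2\sqrt3-3)|z|x\ge0 .$$
This proves (5).

Next let $X$ have mean zero and finite variance. For real $a,b$, put $G=a(X^2-EX^2)$ and $H=bX$. We claim that
$$Ee^{G+H}\le
\begin{cases}
E\bigl[e^{\varphi G}\cosh(\sqrt\varphi\,H)\bigr],& a\ge0,\\[2pt]
Ee^{\varphi G}\cdot E\cosh(\sqrt\varphi\,H),& a<0.
\end{cases} \tag{7}$$
We may assume that the right side is finite. The variable $J=\cosh(\sqrt\varphi\,H)-1$ is a nonnegative, nondecreasing function of $|X|$. Since $EG=EH=0$, (5) gives
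$$Ee^{G+H}\le Ee^{\varphi G}+E[w(\varphi G)J].$$

If $a\ge0$, then $G$ is bounded below, so $J$ and $GJ$ are integrable. Also $G$ is a nondecreasing function of $|X|$, so Chebyshev's association inequality gives $E(GJ)\ge0$. By (4), $E[w(\varphi G)J]\le E[e^{\varphi G}J]$.

If $a<0$, then $w(\varphi G)$ is a bounded nonincreasing function of $|X|$. The association inequality and (4) now give
$$E[w(\varphi G)J]\le Ew(\varphi G)\,EJ\le Ee^{\varphi G}\,EJ .$$
In both cases (7) follows.

Finally, absorb $\theta$ into the matrix and write
$$S=\sum_{i\ne j}a_{ij}X_iX_j+\sum_iG_i,\qquad G_i=a_{ii}(X_i^2-EX_i^2).$$
Let $G_i^\circ$ be the $i$th diagonal term of $S^\circ$. For $i=1,\dots,n$ in turn, replace the pair $(X_i,G_i)$ by $(\sqrt\varphi\,Y_i,\varphi G_i^\circ)$. Conditionally on all variables with other indices, the expression before the $i$th replacement has the form $G_i+bX_i+c$. By (7), the replacement does not decrease the expectation of its exponential. After $n$ replacements the expression is $\varphi S^\circ$. ∎

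The next theorem shows that $\varphi$ is optimal, and that (3) would be false if the negative diagonal terms were left in place. Both obstructions also appear in the tail probabilities themselves.

**THEOREM 2.** (a) *Let $0<K<\varphi$, and let the $X_i$ be independent with mean zero and values $\varphi$ and $-1/\varphi$. For some $n$ and some positive definite matrix with nonnegative entries, so that $S^\circ=S^*$,*
$$Ee^{S}>Ee^{KS^*}. \tag{8}$$

(b) *Let $0<K<2$. Then (8) holds for some independent two-valued variables with zero means and some matrix with nonpositive diagonal.*

(c) *In either case, given any $C$, there are a form of the same kind and an $\varepsilon>0$ such that $P[S\ge\varepsilon]>C\,P[KS^*\ge\varepsilon]$.*

**PROOF.** Since $ES^*=0$, the quantity $Ee^{KS^*}$ is nondecreasing in $K\ge0$. We may therefore assume $K>1$ in (a) and (b).

For (a), note that $X_i^2=X_i+1$, so $EX_i^2=1$. The inequality $K<\varphi$ is equivalent to $1-K^{-2}<K^{-1}$. Choose $\alpha$ strictly between these two numbers, let $\beta>0$, and take
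$$a_{ij}=\frac{\alpha}{2n}+\frac{\beta}{\sqrt n}\,1_{\{i=j\}}.$$
With $T_n=n^{-1/2}\sum X_i$ and $W_n=n^{-1/2}\sum Y_i$,
$$S=\frac\alpha2(T_n^2-1)+\beta T_n,\qquad S^*=\frac\alpha2(W_n^2-1)+\beta T_n .$$
Since $E(X_iY_i)=0$, the pair $(T_n,W_n)$ converges in distribution to two independent standard normal variables. Thus the two terms reinforce each other in $S$, but become independent in $S^*$.

To pass to the limit in the expectations, observe that $EY_i^{2k}\le\varphi^{2k-2}\le3^{k-1}\le(2k-1)!!$, whence $Ee^{tW_n}\le e^{t^2/2}$. Averaging over a centered normal $t$ gives $Ee^{uW_n^2/2}\le(1-u)^{-1/2}$ for $0\le u<1$. Hoeffding's lemma bounds $Ee^{tT_n}$ uniformly in $n$ for each $t$. As $K\alpha<1$, Hölder's inequality shows that $e^{KS^*}$ is bounded in some $L^p$, $p>1$, uniformly in $n$. Therefore
$$\lim_{n\to\infty}Ee^{KS^*}=\frac{e^{-K\alpha/2}}{\sqrt{1-K\alpha}}\exp\frac{K^2\beta^2}{2},$$
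while Fatou's lemma gives
$$\liminf_{n\to\infty}Ee^{S}\ge\frac{e^{-\alpha/2}}{\sqrt{1-\alpha}}\exp\frac{\beta^2}{2(1-\alpha)}.$$
Since $1/(1-\alpha)>K^2$, we obtain (8) by taking first $\beta$ and then $n$ large.

For (b), use $K<2$ to choose a small $s>0$ with $e^s>(1+e^{Ks})/2$. Then choose $0<p<1/2$ with
$$(1-p)e^s>(1+e^{Ks})/2. \tag{9}$$
Let $X_0$ be a fair sign, and let each of $X_1,\dots,X_n$ equal $1-p$ with probability $p$ and $-p$ otherwise. Put $L=s/(2p)$. For $i\ge1$ take $a_{0i}=a_{i0}=L/2$ and $a_{ii}=-L/(1-2p)$, and let all other entries be zero. Since $X_i^2-EX_i^2=(1-2p)X_i$ for $i\ge1$,
$$S=L(X_0-1)\sum_{i=1}^nX_i,\qquad S^*=-2L\sum_{i=1}^n\eta_iX_i\le s\sum_{i=1}^n\eta_i,$$
where the $\eta_i=(1-r_0r_iX_0)/2$ are independent and uniform on $\{0,1\}$. We have $S=ns$ when $X_0=-1$ and $X_1=\dots=X_n=-p$. Hence
$$Ee^S\ge\tfrac12\bigl((1-p)e^s\bigr)^n,\qquad Ee^{KS^*}\le\bigl((1+e^{Ks})/2\bigr)^n,$$
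and (9) gives (8) for large $n$.

For (c), start from one of these forms and put
$$d=\log Ee^S-\log Ee^{KS^*}>0,\qquad \mu=E(Se^S)/Ee^S>0.$$
Let $S_m$ be the sum of $m$ independent copies of $S$. It is a form of the same kind, with a block diagonal matrix. Cramér's theorem and Markov's inequality give, respectively,
$$P[S_m\ge m\mu]=e^{-m\mu+o(m)}(Ee^S)^m,\qquad P[KS_m^*\ge m\mu]\le e^{-m\mu}(Ee^{KS^*})^m .$$
The first probability is positive and at least $e^{md+o(m)}$ times the second. ∎

Theorems 1 and 2 compare individual forms. We now compare the two classes of variables in (2). Taking $x=0$ in (1) shows that the hypothesis is vacuous unless $M\int_0^\infty e^{-\gamma t^2}dt\ge1$, which we assume. Choose $x_0\ge0$ so that $Me^{-\gamma t^2}$ is a probability density on $(x_0,\infty)$, and let $R$ have this density. Then (1) says that $|X_i|$ is stochastically dominated by $R$.

Choose $\rho$ with $E(R\,1_{\{R>\rho\}})=ER/2$. Let $\xi=R$ when $R>\rho$ and $\xi=-R$ otherwise, so that $E\xi=0$. Put
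$$v=ER^2,\qquad\sigma^2=\sup_{t>0}\frac{2}{t^2}\log Ee^{t\xi}.$$
Call $C_1$ *admissible* for a class of distributions if, for some $C_2>0$, (2) holds for all forms in independent variables from that class.

**THEOREM 3.** *The supremum of the admissible $C_1$ is $1/(2v)$ for the symmetric distributions satisfying (1). It is $1/(2\sigma^2)$ for the distributions with mean zero satisfying (1). Moreover,*
$$v<\sigma^2\le\varphi v .$$

For example, if $M=\sqrt{2/\pi}$ and $\gamma=1/2$, then $v=1$, $\rho=\sqrt{2\log2}$, and
$$Ee^{t\xi}=2e^{t^2/2}\bigl[\Phi(t-\rho)+\Phi(t+\rho)-\Phi(t)\bigr],$$
where $\Phi$ is the standard normal distribution function. Evaluation at $t=1.3$ gives $\sigma^2>1.285$. The supremum thus falls from $1/2$ to less than $0.39$ when symmetry is dropped.

**PROOF.** We first find the largest moment generating function in each class. Integration by parts gives
$$ER^{2k}=\frac{2k-1}{2\gamma}ER^{2k-2}+x_0^{2k-2}\Bigl(v-\frac1{2\gamma}\Bigr)\le(2k-1)\,v\,ER^{2k-2},$$
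because $R\ge x_0$ and $v-1/(2\gamma)=Mx_0e^{-\gamma x_0^2}/(2\gamma)\ge0$. So every symmetric $X$ satisfying (1) has
$$Ee^{tX}\le E\cosh(tR)\le e^{vt^2/2}.$$

Now let $X$ have mean zero and satisfy (1), and couple it with $R$ so that $|X|\le R$. For $t>0$ put $\lambda=\sinh(t\rho)/\rho$. The convex function $e^{tx}-\lambda x$ attains its maximum over $[-R,R]$ at an endpoint. That endpoint is $\xi$, since $\sinh(tR)-\lambda R$ has the sign of $R-\rho$. Taking expectations gives $Ee^{tX}\le Ee^{t\xi}$, and the same argument applies to $-X$.

By (7) with $a=0$, we have $\sigma^2\le\varphi v$. On the other hand, $E\xi^2=v$ and $E\xi^3=E[\xi(\xi^2-\rho^2)]>0$. Expanding $\log Ee^{t\xi}$ at zero gives $\sigma^2>v$. (This effect of a nonzero third moment is well known; see [1].)

We can now treat both classes together. In the symmetric class let $s^2=v$ and let $\zeta$ be $R$ with an independent fair sign. In the other class let $s^2=\sigma^2$ and $\zeta=\xi$. In either case $\zeta$ belongs to the class, $s^2=\sup_{t>0}2t^{-2}\log Ee^{t\zeta}$, and every member $X$ satisfies
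$$Ee^{tX}\le e^{s^2t^2/2}\qquad(t\in\mathbb R). \tag{10}$$

Suppose that $C_1$ is admissible, and let $0<s_1<s$. Put $\psi(t)=\log Ee^{t\zeta}$, choose $t>0$ with $\psi(t)>s_1^2t^2/2$, and set $\mu=\psi'(t)>0$. Take $n$ independent copies of $\zeta$ and $a_{ij}=1/n$, so that $\Lambda=\|A\|=1$. By Cramér's theorem,
$$P[S\ge n\mu^2-v]\ge P\Bigl[\sum X_i\ge n\mu\Bigr]=\exp\{-n(t\mu-\psi(t))+o(n)\}.$$
Here $t\mu-\psi(t)<t\mu-s_1^2t^2/2\le\mu^2/(2s_1^2)$. Comparison with (2) as $n\to\infty$ gives $C_1\le1/(2s_1^2)$, and hence $C_1\le1/(2s^2)$.

Conversely, let $0<C_1<\theta<p\theta<1/(2s^2)$, and let $q$ be the exponent conjugate to $p$. Normalize the matrix so that $\|A\|=1$. Below, $\delta,c_1,c_2,\dots$ are positive and depend only on $M,\gamma,\theta,p$. By (1), the variables $X_i^2$ have a uniformly bounded exponential moment. We can therefore choose $\delta$ so that
$$E\exp\{q\theta a(X_i^2-EX_i^2)\}\le e^{c_1a^2}\qquad(|a|\le\delta).$$
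Let $D$ be the sum of the diagonal terms of $S$ with $|a_{ii}|\le\delta$. Then $Ee^{q\theta D}\le e^{c_1\Lambda^2}$. The absolute values of the remaining diagonal entries sum to at most $\Lambda^2/\delta$, so
$$S\le D+\sum_{i,j}b_{ij}X_iX_j+v\Lambda^2/\delta, \tag{11}$$
where $(b_{ij})$ is obtained from $(a_{ij})$ by replacing each diagonal entry $a_{ii}\le\delta$ by zero. Its eigenvalues $\lambda_j$ satisfy $|\lambda_j|\le1$, $\sum\lambda_j^2\le\Lambda^2$ and $\sum\lambda_j\le\Lambda^2/\delta$.

We now use Gaussian linearization as in [4], one coordinate at a time as in [6]. For $b\ge0$ and standard normal $Z$, we have $e^{bx^2+hx}=Ee^{(h+\sqrt{2b}\,Z)x}$. Since $b_{ii}\ge0$, (10) lets us replace the $X_i$ successively by independent $\mathcal N(0,s^2)$ variables without decreasing the next expectation. Thus
$$E\exp\Bigl\{p\theta\sum b_{ij}X_iX_j\Bigr\}\le\prod_j(1-2p\theta s^2\lambda_j)^{-1/2}
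\le\exp\Bigl\{p\theta s^2\sum\lambda_j+c_2\sum\lambda_j^2\Bigr\}\le e^{c_3\Lambda^2}.$$
Hölder's inequality and (11) give $Ee^{\theta S}\le e^{c_4\Lambda^2}$.

Put $L=c_4/(\theta-C_1)$. For $\varepsilon\ge L\Lambda^2$, Markov's inequality gives $P[S\ge\varepsilon]\le e^{-C_1\varepsilon}$. For $\varepsilon<L\Lambda^2$, Wright's theorem (2), with his constants $C_1',C_2'$, gives
$$P[S\ge\varepsilon]\le\exp\{-\min(C_1'/L,\,C_2')\,\varepsilon^2/\Lambda^2\}.$$
Hence $C_1$ is admissible. ∎

Under (1), Theorems 1 and 3 extend to the infinite matrices with $\Lambda<\infty$ considered in [7]. The partial sums $S_N$ form an $L^2$-bounded martingale, so the inequalities of Fatou and Jensen give $Ee^{\theta S_N}\to Ee^{\theta S}$, and likewise for $S^\circ$. The bound (2) passes to the limit as in [7].

The improvement from $4$ to $\varphi$ does not extend to all convex functions. Let $U$ and $U'$ be independent sums of $n$ centered Bernoulli variables with parameter $p\le1/n$, and take $S=UU'$. Then $E|U|=2np(1-p)^n$, whereas the randomly signed sum has mean absolute value at most $np+p\sqrt n$. So $E|S|/E|S^*|\to4$ as $n\to\infty$ and $np\to0$.

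We have not determined the best constant in (3) when the diagonal is required to vanish. For the comparison with $S^*$ under an unrestricted diagonal, we have proved only the lower bound $2$.
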